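# Approximation for Knapsack Problems with Prescribed Weight Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Zhang gave an FPTAS for the knapsack problem with a fixed number $k$ of constraints in which every column is a multiple of a 0/1 vector. Their method works whenever the directions of the columns come from a fixed finite set $D$. We ask whether it, or any other method, can handle some infinite set $D$. For both the 0/1 and the integer problem we prove:

1) Unless FPT = W[1], a recursively enumerable set $D$ admits an FPTAS if and only if it is finite. The same holds for arbitrary $D$, unless for some constant $c$ cliques of every fixed size can be detected in time $O(n^c)$.

2) For two constraints and $m$ directions whose slopes avoid a certain hypersurface, the best exponent of an FPTAS equals the best exponent of $m$-SUM up to a constant factor. For $m$ equally spaced slopes the two agree up to a factor $O(\log m)$.

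3) Some infinite recursively enumerable set admits an FPTAS if and only if $\ell$-SUM is fixed-parameter tractable. Some infinite decidable set admits an EPTAS unconditionally.

**Keywords** knapsack problem, FPTAS, parameterized complexity, interference alignment

## 1 Introduction

With a fixed number of constraints, the knapsack problem has a polynomial time approximation scheme [2]. Already with two constraints, it has no fully polynomial scheme (FPTAS) unless P = NP [3–5], and no efficient scheme (EPTAS) unless FPT = W[1] [6]. Recently Bringmann, Kulik and Węgrzycki [7] showed that approximating the two-constraint problem is equivalent to $\ell$-SUM, for $\ell=\lceil 1/\varepsilon\rceil-1$, up to a fixed polynomial factor.

Zhang and Zhang [1] found a class that escapes these bounds. If each item has a single weight, which each constraint either counts or ignores, then an FPTAS exists for every fixed number of constraints. The reason is that items with parallel columns form an ordinary knapsack problem, and there are only finitely many such groups. Doron-Arad, Grandoni and Kulik [8] used the same grouping for unsplittable flow on a short path. They also proved that the scheme cannot run in time $f(k)\,\mathrm{poly}(L,1/\varepsilon)$ on inputs of length $L$ with $k$ constraints, unless FPT = W[1].

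These results do not locate the boundary of the FPTAS for fixed $k$. The reduction in [8] needs a growing number of constraints. The standard two-constraint reduction [6, 7] turns an input number $a$ into a column proportional to $(M+a,M-a)$, so it must be free to choose its directions. It says nothing when, for example, the ratio of the two weights of each item has to be a power of two, or a factorial.

We give a reduction that works with any infinite supply of directions. It shows that, for recursively enumerable sets and assuming FPT ≠ W[1], the finiteness used in [1] is exactly the condition for an FPTAS.

### 1.1 Knapsack Problems with Prescribed Directions

Fix $k\ge 1$. A *direction* is a non-zero vector $d=(d(1),\dots,d(k))$ of non-negative integers with greatest common divisor 1. Let $D$ be a set of directions. An instance of **0/1 $D$-KP** consists of $n$ items $(v_j,w_j,d_j)$, with positive integers $v_j,w_j$ and $d_j\in D$, and a vector $b$ of $k$ positive integers. The problem is

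$$\max \sum_{j=1}^n v_jx_j\qquad \text{s.t.}\quad \sum_{j=1}^n w_jx_j\,d_j\le b,\qquad x_j\in\{0,1\}.$$

In **Integer $D$-KP** the $x_j$ range over all non-negative integers. A statement about "$D$-KP" holds for each of the two versions. The $k$-constraint problems of [1] are the case $D=\{0,1\}^k\setminus\{0\}$.

All numbers, including the entries of the $d_j$, are written in binary, and $L$ denotes the input length. An approximation scheme returns a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$. It need only work on instances whose directions lie in $D$. It is an FPTAS if its time is polynomial in $L$ and $1/\varepsilon$, and an EPTAS if its time is $f(1/\varepsilon)L^{O(1)}$.

Let $e(D)$ be the infimum of all $\alpha\ge1$ such that $D$-KP has a scheme with time $O((L+1/\varepsilon)^\alpha)$. Thus $e(D)<\infty$ exactly when there is an FPTAS.

If $k\ge2$ and $d(1)+d(2)>0$, the *slope* of $d$ is
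$$t=\frac{d(2)}{d(1)+d(2)}\in[0,1].$$
For $k=2$, directions correspond one-to-one to rational slopes in $[0,1]$.

In **$\ell$-SUM** we are given $\ell$ non-empty lists of integers in binary and must decide whether one entry from each list can be chosen with sum 0. Let $s(\ell)$ be the infimum of all $\alpha\ge 1$ such that $\ell$-SUM can be solved in time $O(L^\alpha)$. We call $\ell$-SUM *fixed-parameter tractable* if one algorithm solves it for all $\ell$ in time $f(\ell)L^{O(1)}$, with $f$ computable.

### 1.2 Main Results

1) For finite $D$, $D$-KP has an FPTAS, by the argument of [1]. If $D$-KP has an FPTAS for some infinite $D$, then there is a constant $c$ such that, for every $q$, cliques of size $q$ in $n$-vertex graphs can be detected in time $O(n^c)$. If this $D$ is recursively enumerable, then FPT = W[1] (Theorem 1).

2) Let $k=2$ and $|D|=m$. Then $e(D)=O(s(m))$. If the slopes are not a zero of a certain non-zero polynomial, then $e(D)=\Omega(s(m))$. If the slopes are $1/m,2/m,\dots,1$, then $e(D)=\Omega(s(m)/\log m)$. These bounds are unconditional (Theorem 2).

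3) Some infinite recursively enumerable set admits an FPTAS if and only if $\ell$-SUM is fixed-parameter tractable, so a parameterized hypothesis in 1) cannot be avoided. Moreover, there is an infinite decidable set that admits an EPTAS (Theorem 3).

**Comment.** Algorithms are deterministic and run on a random access machine with words of logarithmic length. The Exponential Time Hypothesis is not used.

### 1.3 Outline of the Paper

Section 2 shows how two knapsack constraints can enforce a long sequence of equations. Section 3 constructs tests that check many equalities at once while taking few distinct values. Section 4 combines the two into a reduction from $\ell$-SUM and proves the dichotomy. Section 5 gives the reverse reduction and derives results 2) and 3). Section 6 states a question that we could not settle.

## 2 Many Equations from Two Constraints

Consider items $j=1,\dots,n$ with positive integer values $v_j$ and rational slopes $t_j\in[0,1]$. For $f\in\mathbb Q^n$ write $f\cdot x=\sum_j f_jx_j$. Expressions such as $tf$, $(1-t)f$ and $t^e$ are taken entrywise, and $t^0$ is the all-ones vector.

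Two opposite inequalities can force one equation, and this is the basis of the classical hardness proofs (see [6, 7]). Here we iterate the idea: once $f\cdot x$ is known, the next digit of the weights forces the value of $(tf)\cdot x$.

**Lemma 1.** Let $f^{(0)}=v$ and $f^{(1)},\dots,f^{(R)}\in\mathbb Q^n$. Let $\alpha_i,\beta_i$ ($0\le i\le R$) be rationals with $0<\beta_0<\alpha_0$, and consider the pairs of equations

$$f^{(i)}\cdot x=\alpha_i,\qquad (tf^{(i)})\cdot x=\beta_i. \tag{$E_i$}$$

Suppose that, for each $i\ge1$, every $x\in\mathbb Z_{\ge0}^n$ satisfying $(E_0),\dots,(E_{i-1})$ also satisfies $f^{(i)}\cdot x=\alpha_i$.

Let $G$ be a common denominator of all $f^{(i)}_j$, $t_jf^{(i)}_j$, $\alpha_i$, $\beta_i$, and let the integer $H$ bound their absolute values. Put $\delta=1/(20GH^2)$ and

$$y=\sum_{i=0}^R\delta^if^{(i)},\qquad c_1=\sum_{i=0}^R\delta^i(\alpha_i-\beta_i),\qquad c_2=\sum_{i=0}^R\delta^i\beta_i .$$

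Then $c_1$, $c_2$ and all $y_j$ are positive, and $x\in\mathbb Z^n_{\ge0}$ satisfies

$$v\cdot x\ge\alpha_0,\qquad ((1-t)y)\cdot x\le c_1,\qquad (ty)\cdot x\le c_2 \tag{2.1}$$

if and only if it satisfies $(E_0),\dots,(E_R)$.

*Proof.* We have $\sum_{i\ge1}\delta^i\le2\delta$. Hence $y_j\ge1-2\delta H\ge1/2$, both $c_1$ and $c_2$ are at least $1/G-4\delta H>0$, and $c_1+c_2\le2H$. If all the $(E_i)$ hold, then (2.1) holds with equality.

Conversely, assume (2.1). Adding the last two inequalities gives $y\cdot x\le 2H$, so $\sum_jx_j\le4H$. Put

$$A_i=((1-t)f^{(i)})\cdot x-(\alpha_i-\beta_i),\qquad B_i=(tf^{(i)})\cdot x-\beta_i .$$

These are multiples of $1/G$ with absolute value at most $6H^2$. By (2.1), $\sum_i\delta^iA_i\le0$ and $\sum_i\delta^iB_i\le0$. Since $2\delta\cdot6H^2<1/G$, the first non-zero term of either sum determines its sign, and so must be negative.

Suppose that some $(E_i)$ fails, and take the least such $i$. Then $A_i\le0$ and $B_i\le0$, and they are not both zero. Therefore $f^{(i)}\cdot x-\alpha_i=A_i+B_i<0$. For $i=0$ this contradicts $v\cdot x\ge\alpha_0$. For $i\ge1$ it contradicts the hypothesis. ∎

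## 3 Pair Tests

### 3.1 Preparations

Our reduction will choose an entry of each of the $\ell$ lists twice, in two different directions, and must check that the two choices agree. The equations supplied by Lemma 1 involve all directions together, with coefficients dictated by $D$. The following definition describes what we need from them.

Let $t_1,\dots,t_{2\ell},z_1,\dots,z_K$ be distinct rationals, where $K\ge2$. Let $\mathcal A$ be a finite alphabet with $M\ge2$ letters, and let $\phi_1,\dots,\phi_{2\ell}$ be maps from $\mathcal A$ to $\mathbb Q$. For $u=(u_1,\dots,u_{2\ell})\in\mathcal A^{2\ell}$ put

$$S_j(u)=\sum_{p=1}^{2\ell}\frac{\phi_p(u_p)}{t_p-z_j},\qquad j=1,\dots,K .$$

Call $u$ *paired* if $u_i=u_{\ell+i}$ for $i=1,\dots,\ell$, and let $\Gamma_j=\{S_j(u): u\text{ is paired}\}$. These data form an **$\ell$-pair test** on the slopes $t_p,z_j$ if

$$S_j(u)\in\Gamma_j\ \text{ for all } j\quad\Longrightarrow\quad u\text{ is paired}. \tag{3.1}$$

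The *difference set* of the test is

$$E=\{S_j(u)-S_j(u'):\ 1\le j\le K,\ u,u'\in\mathcal A^{2\ell}\}.$$

Its *cost* is the least positive integer $\kappa$ with $|E|\le M^\kappa$. The cost measures how many differences there are, not how large they are.

**Note.** A test of cost $O(\ell)$ is easy to obtain by writing the $u_p$ in separate digits. It is useless here, because lists of length $N$ will lead to $1/\varepsilon=O(N^\kappa)$. For the dichotomy we need a cost independent of $\ell$.

### 3.2 A Test of Constant Cost

We encode letters as coefficients of polynomials in the slopes. When all exponents range over a long interval, multiplying by a few slopes barely enlarges the set of monomials, so a sum of many such terms still takes few values. This idea comes from interference alignment in information theory, due to Cadambe and Jafar [9] and, for scalar channels, Motahari et al. [10]. We combine it with interpolation, so that $S_j$ reveals the $j$-th block of every letter.

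**Lemma 2.** Let $\ell\ge2$ and $m=3\ell$. There is a non-zero integer polynomial $\Psi_\ell$ in $m$ variables, computable from $\ell$, with the following properties.

1) If $\tau\in\mathbb Q^m$ and $\Psi_\ell(\tau)\ne0$, then the entries of $\tau$ are distinct, and an $\ell$-pair test of cost at most 55 on them can be computed.

2) Every set of at least $2^{19m^{m+1}}$ rationals contains the entries of such a $\tau$.

*Proof.* Take $K=\ell$, write $\tau=(t_1,\dots,t_{2\ell},z_1,\dots,z_\ell)$, and let $T_1,\dots,T_{2\ell},Z_1,\dots,Z_\ell$ be corresponding variables.

**Construction.** A letter $\omega$ consists of $\ell$ blocks $\omega[1],\dots,\omega[\ell]$. Each block is a sequence of $m^{m-1}$ integers from $\{0,\dots,2^m-1\}$. Thus

$$M=2^{\ell m^m}=2^{m^{m+1}/3}.$$

For each $p$, there are $m^{m-1}$ monomials that do not involve $T_p$ and have degree less than $m$ in every other variable. Fix an order on them, and let $F^\omega_{p,j}$ be their linear combination with coefficient sequence $\omega[j]$. Define

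$$\Phi_p^\omega=\sum_{j=1}^{\ell}F^\omega_{p,j}\prod_{i\ne j}(T_p-Z_i),\qquad \phi_p(\omega)=\Phi^\omega_p(\tau).$$

For $u\in\mathcal A^{2\ell}$ define

$$W_j^u=\sum_{p=1}^{2\ell}\Phi_p^{u_p}\prod_{q\ne p}(T_q-Z_j).$$

When the entries of $\tau$ are distinct,

$$W_j^u(\tau)=S_j(u)\prod_{q=1}^{2\ell}(t_q-z_j). \tag{3.2}$$

**Counting.** The polynomial $W^u_j$ has degree at most $m+2\ell-1<2m$ in $Z_j$, and at most $m$ in each other variable. It is a sum of $2\ell^2$ terms, each the product of one polynomial $F$ and $m-2$ differences of variables. Multiplying by such a difference at most doubles the largest absolute value of a coefficient. So the coefficients of $W_j^u$ have absolute value at most $2\ell^2\cdot2^{m-2}\cdot2^m=\ell^24^m/2$.

Let $\mathcal P_j$ be the set of integer polynomials with degree less than $2m$ in $Z_j$, degree at most $m$ in each other variable, and coefficients of absolute value at most $\ell^24^m$. It contains every difference $W^u_j-W^{u'}_j$. There are $2m(m+1)^{m-1}<6m^m$ available monomials, and $2\ell^24^m+1\le2^{3m}$ choices for each coefficient. Hence

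$$|\mathcal P_j|\le2^{18m^{m+1}}=M^{54},\qquad \sum_{j=1}^{\ell}|\mathcal P_j|\le M^{55}.$$

Let $\Psi_\ell$ be the product of all non-zero members of $\bigcup_j\mathcal P_j$. Its degree in each variable is less than $2mM^{55}\le M^{56}<2^{19m^{m+1}}$. A non-zero polynomial cannot vanish on all of $X^m$ if $|X|$ exceeds its degree in each variable. This proves 2).

**Verification.** Let $\Psi_\ell(\tau)\ne0$. The difference of any two variables lies in $\mathcal P_1$, so the entries of $\tau$ are distinct. By (3.2), $|E|\le\sum_j|\mathcal P_j|\le M^{55}$. It remains to prove (3.1).

Suppose $S_j(u)=S_j(u')$. Then $W_j^u-W_j^{u'}$ is a member of $\mathcal P_j$ that vanishes at $\tau$, so it is the zero polynomial.

Fix $p$ and substitute $Z_j$ for $T_p$ in $W^u_j$. Every summand with index other than $p$ contains the factor $T_p-Z_j$ and vanishes. So does every summand of $\Phi_p^{u_p}$ with index other than $j$. As $F^{u_p}_{p,j}$ does not involve $T_p$, what remains is

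$$F^{u_p}_{p,j}\ \prod_{i\ne j}(Z_j-Z_i)\prod_{q\ne p}(T_q-Z_j).$$

The two products are non-zero polynomials independent of $u$. The same computation applies to $u'$, so $u_p[j]=u'_p[j]$ for every $p$.

In particular, $S_j(u)\in\Gamma_j$ implies $u_i[j]=u_{\ell+i}[j]$ for all $i$. If this holds for every $j$, then $u$ is paired. ∎

### 3.3 A Test for Equally Spaced Slopes

Equally spaced slopes satisfy many small polynomial relations, which Lemma 2 forbids. For them we use residues modulo primes in place of substitutions.

**Lemma 3.** For all sufficiently large $\ell$ and all $m\ge10\ell$, there is an $\ell$-pair test of cost $O(\log\ell)$ whose slopes lie in $\{1/m,2/m,\dots,1\}$.

*Proof.* Scaling all slopes by one factor scales all $S_j$ by one factor. So we may work with the integers $1,\dots,10\ell$ as slopes.

By the prime number theorem, $(5\ell,6\ell]$ contains $\Omega(\ell/\log\ell)$ primes, and $\Lambda=\mathrm{lcm}(1,\dots,10\ell)$ is $2^{O(\ell)}$. Apply the pigeonhole principle to the differences of these primes. We obtain an integer $g$ with $1\le g<\ell$ such that

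$$Q=\{q:\ q\text{ and }q+g\text{ are primes in }(5\ell,6\ell]\}$$

has $\Omega(\ell/\log^2\ell)$ elements.

Cut $(6\ell,10\ell]$ into blocks of $2g$ consecutive integers, leaving fewer than $2\ell$ integers over. Each block splits into $g$ pairs with difference $g$. So we can choose distinct $t_1,\dots,t_{2\ell}$ in $(6\ell,10\ell]$ with $t_{\ell+i}=t_i+g$. Let $K=5\ell$ and $z_j=j$. Every difference $t_p-z_j$ lies in $(\ell,10\ell)$.

Let $\mathcal A=\prod_{q\in Q}\{0,\dots,q-1\}$, so that $\log M=\Omega(\ell/\log\ell)$. By the Chinese remainder theorem, choose integers $\phi_p(\omega)\in[0,\Lambda)$ such that, for all $q\in Q$ and $i\le \ell$,

$$\phi_i(\omega)\equiv\omega[q]\pmod q,\qquad \phi_{\ell+i}(\omega)\equiv\omega[q]\pmod{q+g}.$$

Each $\Lambda S_j(u)$ is an integer in $[0,2\Lambda^2]$. Hence $\log|E|=O(\ell)$, and the cost is $O(\log\ell)$.

To prove (3.1), fix $i\le\ell$ and $q\in Q$, and put $j=t_i-q$. Then $1\le j\le K$, $t_i-z_j=q$ and $t_{\ell+i}-z_j=q+g$. Since $2q>10\ell$, the prime $q$ divides $\Lambda$ exactly once and divides no $t_p-z_j$ with $p\ne i$. Thus

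$$\Lambda S_j(u)\equiv(\Lambda/q)\,u_i[q]\pmod q,$$

so $S_j(u)$ determines $u_i[q]$. Working modulo $q+g$ shows that it also determines $u_{\ell+i}[q]$. Therefore $S_j(u)\in\Gamma_j$ implies $u_i[q]=u_{\ell+i}[q]$. As $i$ and $q$ were arbitrary, (3.1) follows. ∎

## 4 The Hardness of Approximation for $D$-KP

### 4.1 Algorithm RD

Fix an $\ell$-pair test of cost $\kappa$ whose $m=2\ell+K$ slopes are slopes of directions in $D$, and fix one such direction for each slope. Let $\mu_e$ be the sum of the $e$-th powers of the $m$ slopes, with $\mu_0=m$. Put

$$\Pi(X)=\prod_{j=1}^K(X-z_j),\qquad \Pi_j(X)=\frac{\Pi(X)}{X-z_j}.$$

As in [8], each list entry will be represented by two items.

**Input.** An instance of $\ell$-SUM of length $L$, whose longest list has $N$ entries.

**Step 1. Indexing.** Let $h\ge1$ be least with $M^h\ge N$, so that $M^h\le MN$. For each $i$, fix a map $\sigma_i$ from $\mathcal A^h$ onto the $i$-th list.

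**Step 2. Compression.** Choose positive integers $\gamma_\nu\le M^{\kappa\nu}$ ($\nu=1,\dots,h$) such that, for all $\eta_1,\dots,\eta_h\in E$,

$$\sum_{\nu=1}^h\gamma_\nu\eta_\nu=0\quad\Longrightarrow\quad\eta_1=\dots=\eta_h=0. \tag{4.1}$$

This is done greedily. Given $\gamma_1,\dots,\gamma_{\nu-1}$, each tuple $(\eta_1,\dots,\eta_\nu)\in E^\nu$ with $\eta_\nu\ne0$ excludes at most one value of $\gamma_\nu$. Since $0\in E$, there are fewer than $M^{\kappa\nu}$ such tuples.

**Step 3. Items.** Let $C$ be a common denominator of all numbers $\phi_p(\omega)/\Pi(t_p)$ with $\omega\in\mathcal A$ and all numbers $\xi/\Pi_j(z_j)$ with $\xi\in\Gamma_j$. Create the following items, each with an integer label $\rho$.

- For $1\le p\le2\ell$ and $U=(U^1,\dots,U^h)\in\mathcal A^h$, a *data item* $\langle p,U\rangle$ with slope $t_p$ and label
$$\rho=\frac{C}{\Pi(t_p)}\sum_{\nu=1}^h\gamma_\nu\,\phi_p(U^\nu).$$
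- For $1\le j\le K$ and $Y=(Y^1,\dots,Y^h)\in\Gamma_j^h$, a *check item* $[j,Y]$ with slope $z_j$ and label
$$\rho=-\frac{C}{\Pi_j(z_j)}\sum_{\nu=1}^h\gamma_\nu Y^\nu .$$

Define a vector $g$ on the items. It is 0 on check items, and for $i\le \ell$,

$$g\langle i,U\rangle=\frac{\sigma_i(U)}{t_i-t_{\ell+i}},\qquad g\langle \ell+i,U\rangle=-\frac{\sigma_i(U)}{t_i-t_{\ell+i}} .$$

**Step 4. Values.** Let $P=\max(1,\max|\rho|)$ and $B=(m+2)P$. Give each item the value $v=B+\rho$, and put $V=mB$.

**Step 5. Weights.** Let $t$ denote the vector of slopes of the items. Compute $y,c_1,c_2$ by the formulas of Lemma 1 for the following sequence, in the order shown.

| Group | $f^{(i)}$ | $\alpha_i$ | $\beta_i$ |
|---|---|---|---|
| (a) | $v$ | $mB$ | $\mu_1B$ |
| (b) | $t^e$, for $e=0,\dots,m-2$ | $\mu_e$ | $\mu_{e+1}$ |
| (c) | $t^e\rho$, for $e=0,\dots,K-2$ | $0$ | $0$ |
| (d) | $g$ | $0$ | $0$ |

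Give each item the direction $d$ fixed for its slope, and the weight $y/(d(1)+d(2))$. The first two entries of its column are then $(1-t)y$ and $ty$. Put $b_1=c_1$ and $b_2=c_2$. Multiply all weights and both capacities by a common denominator, so that they become integers.

If $k>2$, set each remaining capacity to $b_1+b_2$ times the largest entry of the $m$ directions. The first two constraints imply that the total chosen weight is at most $b_1+b_2$, so the others are redundant.

**Lemma 4.** Algorithm RD has the following properties.

1) If the $\ell$-SUM instance has a solution, the knapsack instance has a feasible 0/1 vector of value $V$. Otherwise every feasible non-negative integer vector has value less than $V$.

2) $V=O(N^\kappa)$, and the running time is $O(L^{\kappa+3})$. The implied constants are computable from the test and the $m$ directions.

Consequently $s(\ell)\le(\kappa+3)\,e(D)$.

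*Proof.* We verify the hypothesis of Lemma 1, then the equivalence, and then the size bounds.

**Hypothesis of Lemma 1.** The slopes are distinct numbers in $[0,1]$, so $0<\mu_1<m$, and hence $0<\beta_0<\alpha_0$.

Let $x$ be a non-negative integer vector satisfying the equations of (a). All values lie in $[B-P,B+P]$, and

$$(m-1)(B+P)<mB<(m+1)(B-P).$$

So $v\cdot x=mB$ implies that $x$ selects exactly $m$ items, counted with multiplicity. Thus $t^0\cdot x=\mu_0$ and $\rho\cdot x=0$, which is what Lemma 1 requires for $e=0$ in (b) and (c). For $e\ge1$, the required equation is the second equation of the preceding pair.

For (d), we must show that (a), (b) and (c) imply $g\cdot x=0$. Group (b) says that $t^e\cdot x=\mu_e$ for $e=0,\dots,m-1$. This is a non-singular Vandermonde system for the numbers of selected items of the $m$ slopes, and the all-ones vector solves it. Hence $x$ selects exactly one item of each slope, say $\langle p,U_p\rangle$ and $[j,Y_j]$. Put $u^\nu=(U_1^\nu,\dots,U_{2\ell}^\nu)$.

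Group (c) says that $(t^e\rho)\cdot x=0$ for $e=0,\dots,K-1$. The polynomials $\Pi_1,\dots,\Pi_K$ form a basis of the polynomials of degree less than $K$. So (c) is equivalent to $(\Pi_j(t)\rho)\cdot x=0$ for all $j$.

Now $\Pi_j(z_i)=0$ for $i\neq j$, and $\Pi_j(t_p)/\Pi(t_p)=1/(t_p-z_j)$. Therefore

$$(\Pi_j(t)\rho)\cdot x=C\sum_{\nu=1}^h\gamma_\nu\bigl(S_j(u^\nu)-Y_j^\nu\bigr).$$

Each difference on the right lies in $E$. By (4.1), for a vector that selects one item of each slope, (c) is equivalent to

$$S_j(u^\nu)=Y^\nu_j\qquad\text{for all }j\text{ and }\nu. \tag{4.2}$$

Since $Y_j^\nu\in\Gamma_j$, property (3.1) shows that every $u^\nu$ is paired. That is, $U_i=U_{\ell+i}$ for all $i$. By the definition of $g$,

$$g\cdot x=0,\qquad (tg)\cdot x=\sum_{i=1}^\ell\sigma_i(U_i). \tag{4.3}$$

So Lemma 1 applies.

**Equivalence.** By Lemma 1, a feasible non-negative integer vector of value at least $V$ satisfies (a)–(d). Then (4.3) and (d) give $\sum_i\sigma_i(U_i)=0$, which is a solution of the $\ell$-SUM instance.

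Conversely, suppose that $\sum_i\sigma_i(U_i)=0$. Put $U_{\ell+i}=U_i$ and define $Y_j$ by (4.2). Every $u^\nu$ is paired, so $Y_j\in\Gamma_j^h$. Let $x$ be the 0/1 vector that selects the items $\langle p,U_p\rangle$ and $[j,Y_j]$.

This vector satisfies (b) and (c), and it satisfies (d) by (4.3). It satisfies (a) because $v=B+\rho$ and, as $K\ge2$, group (c) includes $\rho\cdot x=(t\rho)\cdot x=0$. So $x$ has value $V$, and it is feasible by Lemma 1.

**Size and time.** We have $\sum_\nu\gamma_\nu\le2M^{\kappa h}\le2(MN)^\kappa$ and $|\Gamma_j|\le|E|\le M^\kappa$. Hence the number of items, $P$ and $V$ are all $O(N^\kappa)$.

In Lemma 1, $R$ and $G$ can be chosen to depend only on the test, and $H$ has $O(L)$ bits. So every number in the instance has $O(L)$ bits. Step 2 examines $O(N^\kappa)$ tuples, and time $O(L^3)$ suffices for each tuple and each item. This proves 2).

Finally, run an approximation scheme for either version of $D$-KP with $\varepsilon=1/(2V)$. Values are integers, so it returns value at least $V$ exactly when the $\ell$-SUM instance has a solution. If the scheme has exponent $\alpha\ge1$, the total time is $O(L^{(\kappa+3)\alpha})$. ∎

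**Comment.** The directions may have enormous entries, and so may the numbers $\phi_p(\omega)$. If the $\gamma_\nu$ were powers of a sufficiently large base, these magnitudes would enter the exponent of $N$. Step 2 confines them to a constant factor.

### 4.2 The Dichotomy

**Theorem 1.** Let $k$ be fixed, and let $D$ be a set of directions.

1) If $D$ is finite, then $D$-KP has an FPTAS.

2) If $D$ is infinite, then $s(\ell)\le58\,e(D)$ for every $\ell\ge2$. Hence, if $D$-KP has an FPTAS, there is a constant $c$ such that $q$-Clique can be solved in time $O(n^c)$ for every fixed $q$.

3) If $D$ is infinite and recursively enumerable, and $D$-KP has an FPTAS, then $\ell$-SUM is fixed-parameter tractable and FPT = W[1].

*Proof.* Part 1) is the argument of [1]. It also follows from Lemma 5 below, by solving each call by enumeration.

Let $D$ be infinite, so that $k\ge2$. A direction $d$ is determined by the position $i$ of its first non-zero entry together with the ratios $d(i')/(d(i)+d(i'))$ for $i'\ne i$. So for some pair of coordinates this ratio takes infinitely many values. After renumbering the constraints, $D$ has infinitely many slopes.

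By Lemma 2, for every $\ell\ge2$ some $3\ell$ of these slopes carry an $\ell$-pair test of cost at most 55. Lemma 4 gives $s(\ell)\le58\,e(D)$.

If $D$ is recursively enumerable, the test can be found from $\ell$: enumerate $D$ until some $3\ell$-tuple of slopes has $\Psi_\ell\neq0$. This search terminates, and its time is a computable function of $\ell$. By Lemma 4, an FPTAS with exponent $\alpha\ge1$ then solves $\ell$-SUM in time $f(\ell)L^{58\alpha}$, with $f$ computable.

It remains to pass from $\ell$-SUM to Clique, which is W[1]-complete [11]. We recall the standard reduction (compare [11, 12]). Let the graph have vertices $1,\dots,n$. Use numbers in base $n$, with one signed digit for each ordered pair $(i,i')$ of distinct elements of $\{1,\dots,q\}$.

- For each $i$, make a list with one entry per vertex $a$. It has digit $a$ in all positions $(i,\cdot)$.
- For each $i<i'$, make a list with one entry per ordered pair $(a,a')$ of adjacent vertices. It has digit $-a$ in position $(i,i')$ and digit $-a'$ in position $(i',i)$.

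All other digits are 0. In any selection, each position sums to less than $n$ in absolute value. So the total is 0 exactly when every position sums to 0, that is, when the selection describes a $q$-clique. There are $q+\binom q2$ lists, and the length is $q^{O(1)}n^2\log n$. Both conclusions about Clique follow. ∎

**Note.** Assume FPT ≠ W[1]. Then the two-constraint problem has no FPTAS when the directions are restricted to $\{(1,2^i):i\ge1\}$, to $\{(1,i!):i\ge1\}$, or to $\{(i,i+1):i\ge i_0\}$ for any $i_0$. The proof also shows that, for every infinite recursively enumerable $D$, the exact problem with values written in unary is W[1]-hard in the number of directions used.

## 5 Approximation Schemes for $D$-KP

We now show that the lower bounds are matched from above. The algorithm of this section is assembled from known techniques. It uses the tables of algorithms ZZ1 and ZZ2 in [1], and replaces their final enumeration by calls to $m$-SUM. Inequalities are converted to equations as in [13, 14], a device also used for knapsack in [7].

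### 5.1 Preparations

For non-negative integers $a_1,\dots,a_m$, $\beta$ and $\lambda$, put

$$\Delta_\lambda=\lfloor \beta/2^\lambda\rfloor-\sum_{p=1}^m\lfloor a_p/2^\lambda\rfloor .$$

Let $I_0=\{0,\dots,3m\}$, and let $I_\lambda=\{m,\dots,3m\}$ for $\lambda\ge1$. If $\beta<2^L$, then

$$\sum_pa_p\le \beta\iff \Delta_\lambda\in I_\lambda\ \text{ for some }\lambda\in\{0,\dots,L\}. \tag{5.1}$$

Indeed, $\Delta_0\ge2^\lambda(\Delta_\lambda-m)$, so the right side implies the left. Conversely, let $\Delta_0\ge0$, and take the least $\lambda$ with $\Delta_\lambda\le3m$. It exists because $\Delta_L\le0$. If $\lambda=0$ we are done. Otherwise $3m<\Delta_{\lambda-1}\le2\Delta_\lambda+1$, and so $\Delta_\lambda\ge m$.

### 5.2 Algorithm AS

**Input.** A number $0<\varepsilon<1$ and an instance of length $L$ in which $m$ distinct directions $d^{(1)},\dots,d^{(m)}$ occur.

**Step 1.** For the integer version, replace each item by the 0/1 items $(2^iv_j,2^iw_j,d_j)$, $0\le i\le L$. For both versions, delete every item that does not fit on its own. If no item remains, return the empty solution. Otherwise let $n$ be the number of remaining items and $v_{\max}$ their largest value.

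**Step 2.** Put $\theta=\varepsilon v_{\max}/n$ and scale each value to $\lfloor v_j/\theta\rfloor$. For each $p$ and each attainable $r\le n^2/\varepsilon$, use dynamic programming to find a lightest set of items with direction $d^{(p)}$ and scaled value exactly $r$. Call its weight $Y_p(r)$.

**Step 3.** Solve

$$\max\sum_{p=1}^m r_p\qquad\text{s.t.}\quad\sum_{p=1}^mY_p(r_p)\,d^{(p)}\le b \tag{5.2}$$

as follows. Try every value of $\sum_pr_p$ and, for each of the $k$ constraints, every $\lambda$ and every value of $\Delta_\lambda$ allowed in (5.1). Each trial is a system of $k+1$ equations, each with one term per $p$. Writing the equations as digits in a large base gives an instance of $m$-SUM.

Take a solvable trial with the largest $\sum_pr_p$. Recover a solution by deleting list entries one at a time, keeping only the deletions that preserve solvability. Return the union of the corresponding item sets.

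**Lemma 5.** Algorithm AS returns a feasible solution of value at least $(1-\varepsilon)\mathrm{OPT}$. With $X=L+1/\varepsilon$, it uses time $X^{O(k)}$ plus $X^{O(k)}$ calls to $m$-SUM on inputs of length $X^{O(1)}$. The constants in the exponents are absolute.

*Proof.* Step 1 preserves the optimum and ensures $v_{\max}\le\mathrm{OPT}$. In any feasible solution, we may replace the items of one direction by a lightest set of that direction with the same scaled value, and the solution stays feasible. So (5.2) gives the optimum for the scaled values, and by (5.1) Step 3 solves it.

Rounding loses less than $\theta$ per item, hence at most $n\theta\le\varepsilon\,\mathrm{OPT}$ in total.

We have $m\le L$ and $n=O(L^2)$, so the tables and lists have size $X^{O(1)}$. The number of trials is at most $(n^2/\varepsilon+1)\bigl((L+1)(3m+1)\bigr)^k$. ∎

### 5.3 The Exponent for Finitely Many Directions

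**Theorem 2.** Let $k=2$, and let $D$ consist of $m\ge2$ directions. The following hold with absolute constants.

1) $e(D)=O(s(m))$.

2) If $m\ge6$ and $\Psi_{\lfloor m/3\rfloor}$ is non-zero on some tuple of slopes of $D$, then $e(D)=\Omega(s(m))$.

3) If the slopes of $D$ are $1/m,2/m,\dots,1$, then $e(D)=\Omega(s(m)/\log m)$.

4) For arbitrary slopes, $e(D)\ge s(\ell)/58$ whenever $\ell\ge2$ and $m\ge2^{19(3\ell)^{3\ell+1}}$.

*Proof.* Padding with lists $\{0\}$ shows that $s$ is non-decreasing. Replacing each group of $a$ lists by the list of all its sums shows that $s(a\ell)\le(a+1)s(\ell)$.

Part 1) now follows from Lemma 5.

For 2), put $\ell=\lfloor m/3\rfloor$. Then $m\le4\ell$, and Lemmas 2 and 4 give $s(m)\le5s(\ell)\le290\,e(D)$.

For 3), we may assume that $m$ is large, since $e(D)\ge1$. Put $\ell=\lfloor m/10\rfloor$. Then $m\le11\ell$, and Lemmas 3 and 4 give $s(m)\le12s(\ell)=O(\log m)\,e(D)$.

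Part 4) follows from both parts of Lemma 2 and from Lemma 4. ∎

**Note.** The enumeration in [1] has an exponent linear in the number of directions. For the sets in 2), the best exponent is $o(m)$ if and only if $s(m)=o(m)$.

### 5.4 Schemes for Sparse Infinite Sets

**Theorem 3.**

1) There is an infinite recursively enumerable set $D$ for which $D$-KP has an FPTAS if and only if $\ell$-SUM is fixed-parameter tractable.

2) For $k=2$, there is an infinite decidable set $D$ for which $D$-KP has an EPTAS.

*Proof.* For a computable, strictly increasing function $f$ from the positive integers to themselves, let

$$D_f=\{(1,2^{f(i)}):i\ge1\}.$$

This set is infinite and decidable. An instance that uses $m$ of its directions has length $L\ge f(m)$.

1) One implication is Theorem 1. For the other, suppose that $\ell$-SUM can be solved in time $f(\ell)L^{O(1)}$, where we may take $f$ strictly increasing. On instances of $D_f$-KP, each call made by Algorithm AS costs $f(m)X^{O(1)}\le LX^{O(1)}$. So AS is an FPTAS.

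2) We coarsen the tables, as is done in [8]. Run Steps 1 and 2 of AS. Let $\bar r$ be the largest $r$ such that $Y_p(r)d^{(p)}\le b$ for some $p$. An optimal solution $(r_p^*)$ of (5.2) satisfies $r_p^*\le\bar r\le\sum_qr_q^*$ for all $p$.

For each $p$ and each $i=0,\dots,\lfloor m/\varepsilon\rfloor$, keep a lightest table entry among those with $r\ge i\varepsilon\bar r/m$, if there is one. Each $r_p^*$ can be replaced by a kept entry that is no heavier and loses at most $\varepsilon\bar r/m$ in scaled value. Therefore the feasible tuple of kept entries with the largest scaled value has true value at least

$$\theta(1-\varepsilon)\sum_pr_p^*\ge(1-\varepsilon)^2\,\mathrm{OPT}.$$

We find it by trying at most $(m/\varepsilon+1)^m$ tuples.

Take $D=D_f$ with $f(i)=(i^2+1)^i$. If $m\le1/\varepsilon$, the number of tuples is bounded by a function of $\varepsilon$. Otherwise it is at most $f(m)\le L$. Replacing $\varepsilon$ by $\varepsilon/2$ gives an EPTAS. ∎

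**Comment.** The reductions of [6, 7] exclude an EPTAS. By part 2), no reduction with that consequence can work for every infinite decidable set, unless FPT = W[1]. This is why Algorithm RD lets $1/\varepsilon$ grow with the length of the lists.

## 6 An Open Problem

For two constraints, Theorem 2 determines $e(D)$ in terms of $s(m)$ up to a constant factor for slopes outside a hypersurface, and up to a logarithmic factor for equally spaced slopes. For an arbitrary set of $m$ directions it gives only $e(D)=\Omega(s(\ell))$, with $\ell$ of order $\log\log m/\log\log\log m$. Does $e(D)=\Omega(s(m))$ hold for every set of $m$ directions in the plane? By Lemma 4, it would suffice to find an $\Omega(m)$-pair test of bounded cost on any $m$ distinct rationals.
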